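\documentclass{amsart}

\usepackage{amsmath,amssymb,mathtools,mathrsfs,url}

\newcommand{\re}{\mathbb{R}}
\newcommand{\Dt}{\Delta}
\newcommand{\eps}{\varepsilon}
\newcommand{\st}{\mathrm{s.t.}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\PP}{\mathscr{P}}
\newcommand{\COP}{\mathcal{COP}}
\newcommand{\tr}{\operatorname{tr}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exm}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Semidefinite representability in sparse copositive optimization]
{Semidefinite Representability in Sparse Copositive Polynomial Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
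We ask when the minimization of a sparse polynomial over $\{Ax=b,\ x\ge 0\}$ has a semidefinite relaxation, chosen independently of the objective, that is tight for all objectives with a given sparsity pattern and degree at most $d$. For every $d\ge 3$, we prove that one exists if and only if the problem splits into independent univariate problems. In particular, none exists for separable cubics over the simplex in three variables. We also show that the cone of copositive forms of degree $d$ in $n$ variables is a spectrahedral shadow if and only if $n\le 2$, or $d=1$, or $d=2$ and $n\le 4$. For sparse forms of degree $d\ge3$ whose pattern has the running intersection property, and for all patterns when $d\ge 6$, the copositive cone is a spectrahedral shadow exactly when the pattern is a forest.
\end{abstract}

\keywords{copositive polynomial, sparsity, spectrahedral shadow, semidefinite relaxation, sum of squares}
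\subjclass[2020]{90C23, 90C22, 14P10}

\maketitle

\section{Introduction}

Fix a degree $d$ and a sparsity pattern $\mD=(\Dt_1,\ldots,\Dt_m)$, that is, a family of subsets covering $[n]\coloneqq\{1,\ldots,n\}$. We call the sets $\Dt_i$ blocks. Our subject is the problem
\begin{equation}\label{eq:pop}
\left\{\begin{array}{cl}
\min\limits_{x\in\re^n} & f(x)=f_1(x_{\Dt_1})+\cdots+f_m(x_{\Dt_m})\\
\st & x\in K\coloneqq\{x\in\re^n: Ax=b,\ x\ge 0\},
\end{array}\right.
\end{equation}
where $K\ne\emptyset$, the matrix $A$ may be dense, and $f$ ranges over the space
\[
V_d(\mD)\coloneqq\re[x_{\Dt_1}]_d+\cdots+\re[x_{\Dt_m}]_d .
\]
The optimal value $f_{min}$ is the supremum of all $\gamma$ for which $f-\gamma$ lies in the cone
\[
\PP_d(K,\mD)\coloneqq\{f\in V_d(\mD): f\ge 0 \text{ on } K\}.
\]

Zhong, Zhou, Nie and Tang \cite{ZZNT} call \eqref{eq:pop}, possibly with further linear inequalities, sparse copositive polynomial optimization. They give sparse Moment-SOS relaxations for it and prove tightness when every $f_i$ is cop-SOS convex. The usual sparse hierarchy \cite{Las06,Waki06}, whose tightness is characterized in \cite{NQTZ}, can also be applied once the dense constraints are broken into partial sums \cite{Bal26}. At each order, these methods replace $\PP_d(K,\mD)$ by a subcone that has a semidefinite description. It is natural to ask when some description of this kind, of any size and with any auxiliary variables, is tight without a convexity assumption. Equivalently, when is $\PP_d(K,\mD)$ a \emph{spectrahedral shadow}, that is, a linear image of the solution set of a linear matrix inequality?

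Several positive answers are known for $d=2$. They cover polytopes of dimension at most three \cite{AB10,Dia62} and certain sparse box-constrained problems \cite{Kha26}. They also cover separable quadratics over a simplex of any dimension, by the theorem of Blekherman, Dey, Dunbar and Kocuk on copositive matrices with ordered off-diagonal entries \cite{BDDK}.

The known negative answers can be stated for the cone $\COP_{n,d}$ of forms of degree $d$ that are nonnegative on $\re^n_+$. Scheiderer's results \cite{Sch18} imply that it is not a spectrahedral shadow if $n\ge3$, $d\ge6$, or if $n\ge4$, $d\ge4$. Bodirsky, Kummer and Thom \cite{BKT} proved the same for $n\ge5$, $d=2$, and their result passes to higher degrees. To our knowledge, the cases
\begin{equation}\label{eq:open}
(n,d)=(3,3),\ (3,4),\ (3,5),\ (4,3)
\end{equation}
had not been decided. They matter for sparse optimization because they are the smallest nonquadratic multivariate blocks. For instance, $\COP_{3,3}$ describes one cubic block with two variables.

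\medskip\noindent
{\bf Contributions.}
We answer the question for \eqref{eq:pop} in every degree $d\ge3$.

\begin{itemize}
\item For $d\ge3$ and arbitrary $A$, $b$, $\mD$ with $K\neq\emptyset$, the cone $\PP_d(K,\mD)$ is a spectrahedral shadow if and only if \eqref{eq:pop} splits into independent univariate problems (Theorem~\ref{thm:main}). A single dense equation can destroy representability, even when every block has one variable.

\item None of the cones in \eqref{eq:open} is a spectrahedral shadow. This completes the classification of the cones $\COP_{n,d}$ (Corollary~\ref{cor:cop}). More generally, for dense polynomials we settle every degree and every polyhedron in the orthant (Theorem~\ref{thm:dense}).

\item For sparse copositive forms of degree $d\ge3$, assume that the pattern has the running intersection property or that $d\ge6$. Then the cone is a spectrahedral shadow if and only if the pattern is a forest (Theorem~\ref{thm:tensor}).
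\end{itemize}

We use the known link between semidefinite lifts and sums of squares of semialgebraic functions \cite{Faw21,GPT13,Sch18}. We also use the insight of \cite{BKT} that, for cones with a prescribed monomial support, a lift yields sums of squares after one substitution $x_j\mapsto x_j^N$. Linear constraints destroy the monomial structure, so we prove a local version of this at a vertex of $K$. The main new ingredient is a family of nonnegative bivariate cubics for which no single $N$ works (Proposition~\ref{prop:cubic}).

Our negative results concern relaxations that are fixed before the objective is given. They do not apply to methods that add optimality conditions depending on $f$, such as \cite{NYZ18}.

Section~\ref{sec:pre} collects the tools, and Section~\ref{sec:cubic} gives the obstruction in degree three. Section~\ref{sec:main} treats linear constraints, Section~\ref{sec:tensor} treats sparse tensors, and Section~\ref{sec:con} lists the cases that remain.

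\section{Preliminaries}\label{sec:pre}

\noindent{\it Notation.}
We write $\re[x_{\Dt}]_d$ for the polynomials of degree at most $d$ in the variables $x_j$, $j\in\Dt$. A polynomial is SOS if it is a sum of squares of real polynomials. For a linear space $U$ of real functions on a set, $\Sigma U^2$ is the cone of sums of squares of elements of $U$. The entrywise product of vectors is $\tau\circ p$, and $\tau^a=\prod_i\tau_i^{a_i}$. Standard facts on semialgebraic functions can be found in \cite{BCR}.

\subsection{Spectrahedral shadows and relaxations}

We shorten ``spectrahedral shadow'' to ``shadow''. Shadows are preserved by linear images and preimages, finite sums and intersections, closures, and passage to the dual cone \cite{NP23}. By the Markov--Luk\'acs theorem, the univariate polynomials of degree at most $d$ that are nonnegative on a given closed interval, bounded or not, form a shadow.

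An SOS-type relaxation of \eqref{eq:pop} is given by a convex cone $\mC\subseteq\PP_d(K,\mD)$ that is a shadow and contains $1$. Its bound is $\sup\{\gamma: f-\gamma\in\mC\}$. If this equals $f_{min}$ for every $f\in V_d(\mD)$, then $\PP_d(K,\mD)$ is the closure of $\mC$. A moment-type relaxation minimizes $L(f)$ over a fixed shadow of linear functionals $L$. If it is tight for every $f$, then $\PP_d(K,\mD)$ is the dual cone of that shadow. So a relaxation that is tight for all objectives exists if and only if $\PP_d(K,\mD)$ is a shadow.

\subsection{Uniform sums of squares}

\begin{defi}
Let $S$ be a semialgebraic set and $W$ a finite dimensional space of polynomials. The pair $(S,W)$ \emph{has uniform squares} if there is a finite dimensional space $U$ of semialgebraic functions on $S$ such that $f|_S\in\Sigma U^2$ for every $f\in W$ that is nonnegative on $S$.
\end{defi}

The next lemma is known \cite{Faw21,GPT13,Sch18}. We include the short proof.

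\begin{lem}\label{lem:lift}
Let $\mC\subseteq W$ be a convex cone that is a shadow and whose elements are nonnegative on $S$. Then there is a finite dimensional space $U$ of semialgebraic functions on $S$ with $f|_S\in\Sigma U^2$ for all $f\in\mC$. In particular, if $\{f\in W: f\ge0\text{ on }S\}$ is a shadow, then $(S,W)$ has uniform squares.
\end{lem}

\begin{proof}
Write $\mC=\{f:\exists w,\ M_0+M_1(f,w)\succeq0\}$ with $M_1$ linear. Since $\mC$ is a cone containing $0$, it does not change if we replace $M_0$ by $tM_0$ with a new variable $t\ge0$. Hence $\mC=\pi(\{z\in E: M(z)\succeq0\})$ for linear maps $\pi$ and $M$ on a finite dimensional space $E$. Replace $E$ by the span of $\{z:M(z)\succeq0\}$, and restrict the matrices to the orthogonal complement of their common kernel. Then $M(z)\succ0$ for some $z\in E$.

For $x\in S$, the functional $z\mapsto\pi(z)(x)$ is nonnegative whenever $M(z)\succeq0$. By conic duality under strict feasibility, there is a square matrix $R(x)$ with
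\[
\pi(z)(x)=\tr\big(M(z)R(x)R(x)^T\big)\quad\text{for all } z\in E .
\]
By semialgebraic choice, we can take $R$ to be semialgebraic. Let $U$ be the span of its entries. If $M(z)\succeq0$, then $\pi(z)(x)=\|M(z)^{1/2}R(x)\|_F^2$, which lies in $\Sigma U^2$.
\end{proof}

Sums of squares survive limits in which the underlying functions stay independent. In the following lemma, limits in $\tau$ are taken along a filter.

\begin{lem}\label{lem:limit}
Let $v:X\to\re^k$ have linearly independent components, and let $G_\tau\succeq0$. Suppose that for every $p\in X$ we have vectors $v_\tau(p)\to v(p)$ with $v_\tau(p)^TG_\tau v_\tau(p)\to F(p)\in\re$. Then $F=v^TGv$ for some $G\succeq0$. In particular, $\Sigma U^2$ is closed under pointwise limits if $\dim U<\infty$.
\end{lem}

\begin{proof}
Choose $p_1,\ldots,p_k$ such that the vectors $v(p_i)$ form a basis of $\re^k$. The matrices $\sum_i v_\tau(p_i)v_\tau(p_i)^T$ tend to a positive definite matrix, and their inner products with $G_\tau$ converge. So $\tr G_\tau$ is bounded on a set of the filter. Any cluster point $G$ of $G_\tau$ has the required property.
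\end{proof}

\subsection{Limits at a vertex}\label{ssec:vertex}

We approach the origin of $\re^\ell$ in the regime $0<\tau_\ell\ll\cdots\ll\tau_1\ll1$. Precisely, a statement about $\tau$ holds \emph{eventually} if it holds under the quantifiers
\[
\exists\delta_1>0\ \ \forall\tau_1\in(0,\delta_1)\ \ \cdots\ \ \exists\delta_\ell>0\ \ \forall\tau_\ell\in(0,\delta_\ell).
\]
This defines a filter, and limits in $\tau$ refer to it from now on. The filter is invariant under $\tau\mapsto\tau\circ p$ for each positive vector $p$. For a semialgebraic statement, either it or its negation holds eventually. If $a\ne a'$, then $\tau^{a'}/\tau^{a}$ tends to $0$ or to $\infty$.

The following lemma is a local form of one implication in \cite[Theorem~3.15]{BKT}.

\begin{lem}\label{lem:vertex}
Let $S\subseteq\re^\ell$ be a semialgebraic set that eventually contains $\tau$, and let $U$ be a finite dimensional space of semialgebraic functions on $S$. Then there is an even integer $N>0$ with the following property. Suppose that $F$ is a polynomial, that $f_\tau\in\Sigma U^2$ eventually, and that
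\[
f_\tau(\tau\circ p)\to F(p)\quad\text{for every positive vector } p .
\]
Then $F(y_1^N,\ldots,y_\ell^N)$ is SOS.
\end{lem}

\begin{proof}
We first show, by induction on $\ell$, that a semialgebraic function $u$ on $S$ is either eventually zero or satisfies
\begin{equation}\label{eq:lead}
u(\tau)/\tau^a\to c\quad\text{for some } a\in\mathbb{Q}^\ell,\ c\in\re\setminus\{0\}.
\end{equation}
The case $\ell=0$ is trivial. Let $\tau=(\tau',\tau_\ell)$, and take a nonzero polynomial $Q$ with $Q(\tau,u(\tau))=0$ on $S$. Eventually in $\tau'$, the polynomial $Q(\tau',\cdot,\cdot)$ is nonzero. By Puiseux expansion, $u(\tau',\cdot)$ then either vanishes for small $\tau_\ell$ or is asymptotic to $\psi(\tau')\tau_\ell^{\,b}$ with $\psi(\tau')\ne0$. In the second case two terms of $Q$ must have the same order in $\tau_\ell$, so $b$ lies in a finite set of rationals that depends only on $Q$. These finitely many alternatives are semialgebraic conditions on $\tau'$, so one of them holds eventually. The function $\psi$ is semialgebraic, and the induction hypothesis for $\psi$ gives \eqref{eq:lead}.

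Call $a$ the exponent of $u$. Functions with distinct exponents are linearly independent. Hence only finitely many exponents $a_1,\ldots,a_k$ occur in $U$. Choose $u_i\in U$ with $u_i(\tau)/\tau^{a_i}\to1$. If $u\in U$ satisfies \eqref{eq:lead} with $a=a_i$, then $u-cu_i$ is eventually zero or has an exponent of strictly smaller order of magnitude. Repeating this step gives
\[
U=\operatorname{span}\{u_1,\ldots,u_k\}+U_0,
\]
where $U_0$ consists of the elements that are eventually zero. Since $\dim U_0<\infty$, they vanish on a common set of the filter.

Put $v_\tau(p)=(u_i(\tau\circ p)/\tau^{a_i})_{i=1}^k$. Then $v_\tau(p)\to(p^{a_i})_{i=1}^k$. There are matrices $G_\tau\succeq0$ such that, for each positive $p$, eventually $f_\tau(\tau\circ p)=v_\tau(p)^TG_\tau v_\tau(p)$. By Lemma~\ref{lem:limit}, $F$ is a sum of squares of linear combinations of the functions $p^{a_i}$.

Choose an even $N$ with $Na_i\in\mathbb{Z}^\ell$ for all $i$. It depends only on $U$. Then $F(y_1^N,\ldots,y_\ell^N)$ is a sum of squares of Laurent polynomials. These contain no negative powers, because the terms of lowest degree in a variable cannot cancel in a sum of squares.
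\end{proof}

\section{An obstruction in degree three}\label{sec:cubic}

For $\eps>0$, consider the cubic
\begin{equation}\label{eq:phi}
\phi_\eps(y_1,y_2)\coloneqq(y_1+y_2-1)^2+2\eps y_1^2(y_1+y_2-1)+\eps^2y_1^3 .
\end{equation}
It has size $\eps^2$ on the segment $y_1+y_2=1$, and its leading form has size $\eps$. After a power substitution, the segment becomes a Fermat curve, which meets the line at infinity only in nonreal points. We show that a sum of squares cannot have these two sizes on the two curves. Nonreal intersection points are a known obstruction to sums of squares on reducible curves \cite{Pla10}, and restriction to curves was used to disprove degree bounds in \cite{Sch05}.

\begin{prop}\label{prop:cubic}
Every $\phi_\eps$ is nonnegative on $\re_+^2$. For each even $N>0$, the polynomial $\phi_\eps(s^N,t^N)$ is not SOS when $\eps>0$ is small enough.
\end{prop}

\begin{proof}
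Let $y\in\re^2_+$ and $w=y_1+y_2-1$. If $w\ge0$, all three terms in \eqref{eq:phi} are nonnegative. If $w<0$, then $y_1<1$, so $y_1^3\ge y_1^4$ and $\phi_\eps(y)\ge(w+\eps y_1^2)^2\ge0$.

Now fix $N$, let $0<\eps\le1$, and suppose that $\phi_\eps(s^N,t^N)=\sum_kg_k^2$. Each $g_k$ has degree at most $e\coloneqq3N/2$. The constants $C_1,C_2$ below depend only on $N$. For $g\in\re[s,t]_e$, let $\hat g(t)$ be the homogeneous part of $g$ of degree $e$, evaluated at $(1,t)$. Comparing the terms of degree $3N$ gives
\begin{equation}\label{eq:top}
\sum_k\hat g_k(t)^2=2\eps(1+t^N)+\eps^2 .
\end{equation}
Fix $\zeta\in\mathbb{C}$ with $\zeta^N=-1$. Differentiating \eqref{eq:top} at $\zeta$ gives
\begin{equation}\label{eq:cross}
\Big|\sum_k\hat g_k(\zeta)\,\hat g_k'(\zeta)\Big|=N\eps .
\end{equation}

By Lagrange interpolation, $\hat g'(\zeta)$ is a fixed complex linear combination of the real numbers $\hat g(0),\ldots,\hat g(e)$. Evaluating \eqref{eq:top} at these nodes and using the Cauchy--Schwarz inequality, we obtain
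\begin{equation}\label{eq:first}
\sum_k|\hat g_k'(\zeta)|^2\le C_1\eps .
\end{equation}

Next, let $\Gamma=\{(s,t)\in\re^2:s^N+t^N=1\}$. The polynomial $s^N+t^N-1$ is irreducible and $\Gamma$ is infinite. So every $g\in\re[s,t]_e$ that vanishes on $\Gamma$ is divisible by $s^N+t^N-1$. For such $g$, the polynomial $\hat g$ is divisible by $1+t^N$, and hence $\hat g(\zeta)=0$. By linear algebra, there are finitely many points $p_i\in\Gamma$ and numbers $c_i\in\mathbb{C}$ such that
\[
\hat g(\zeta)=\sum_ic_i\,g(p_i)\quad\text{for all } g\in\re[s,t]_e .
\]
On $\Gamma$ we have $\sum_kg_k^2=\eps^2s^{3N}\le\eps^2$. Therefore
\begin{equation}\label{eq:second}
\sum_k|\hat g_k(\zeta)|^2\le C_2\eps^2 .
\end{equation}
By the Cauchy--Schwarz inequality, \eqref{eq:cross}--\eqref{eq:second} imply $N^2\eps^2\le C_1C_2\eps^3$. This fails for small $\eps$.
\end{proof}

The monomial $y_1y_2^2$ does not occur in $\phi_\eps$. Because of this, the obstruction persists in certain proper subspaces of the cubics, which is what separable objectives require.

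\begin{thm}\label{thm:corner}
Let $S$ be a semialgebraic set with $(0,\eta)^2\subseteq S\subseteq\re_+^2$ for some $\eta>0$. Suppose that $W$ contains $\re[y_1,y_2]_2$ and the cubics
\[
y_1^3,\qquad y_2^3,\qquad y_1^2y_2+c\,y_1y_2^2
\]
for some $c\in\re$. Then $(S,W)$ does not have uniform squares. Consequently, the cone $\{f\in W:f\ge0\text{ on }S\}$ is not a shadow.
\end{thm}

\begin{proof}
Suppose that a space $U$ provides uniform squares, and let $N$ be given by Lemma~\ref{lem:vertex}. Fix $\eps>0$. For $\tau=(\tau_1,\tau_2)$, put $\kappa=c\tau_2/\tau_1$ and
\[
F_\tau=\phi_\eps+2\eps\big(\kappa y_1y_2^2+|\kappa|(y_1^3+y_2^3)\big),\qquad
f_\tau(y)=F_\tau(y_1/\tau_1,\,y_2/\tau_2).
\]
Both polynomials are nonnegative on $\re^2_+$, because $y_1y_2^2\le y_1^3+y_2^3$ there. The mixed cubic terms of $f_\tau$ are
\[
\frac{2\eps}{\tau_1^2\tau_2}\,(y_1^2y_2+c\,y_1y_2^2).
\]
So $f_\tau\in W$, and hence $f_\tau|_S\in\Sigma U^2$. Since $\kappa\to0$, we have $f_\tau(\tau\circ p)=F_\tau(p)\to\phi_\eps(p)$. By Lemma~\ref{lem:vertex}, $\phi_\eps(s^N,t^N)$ is SOS. As $N$ does not depend on $\eps$, this contradicts Proposition~\ref{prop:cubic}. The last claim follows from Lemma~\ref{lem:lift}.
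\end{proof}

\begin{rmk}
The failure occurs arbitrarily close to the cop-SOS convex objectives of \cite{ZZNT}. Take $S=\re^2_+$, $W=\re[y_1,y_2]_3$ and $c=0$. Then $\tau_2^2f_\tau\to y_2^2$ coefficientwise. By Lemma~\ref{lem:lift} and the proof above, no shadow cone of cubics nonnegative on $\re^2_+$ contains all such cubics near $y_2^2$.
\end{rmk}

\section{Linearly constrained problems}\label{sec:main}

We return to \eqref{eq:pop}. Let $\ell=\dim K$. The polyhedron $K$ has a vertex, and each of its faces has the form $\{x\in K:x_j=0\text{ for }j\in J\}$.

\begin{defi}
The pair $(K,\mD)$ \emph{splits} if the affine hull of $K$ has affine coordinates $t_1,\ldots,t_\ell$ in which each subvector $x_{\Dt_i}$ depends on at most one $t_k$.
\end{defi}

In that case each inequality $x_j\ge0$ involves at most one $t_k$. So $K$ is a product of intervals, and \eqref{eq:pop} consists of $\ell$ independent univariate problems. Our main result is that no other case is representable.

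\begin{thm}\label{thm:main}
Let $K=\{x\in\re^n:Ax=b,\ x\ge0\}$ be nonempty, let $\mD$ be any sparsity pattern, and let $d\ge3$. Then $\PP_d(K,\mD)$ is a spectrahedral shadow if and only if $(K,\mD)$ splits.
\end{thm}

We first show that uniform squares pass to faces, including unbounded ones.

\begin{lem}\label{lem:face}
Let $d\ge1$ and let $\Phi$ be a nonempty face of $K$. If $(K,V_d(\mD))$ has uniform squares, then so does $(\Phi,V_d(\mD))$.
\end{lem}

\begin{proof}
Let $U$ be a space of functions for $K$, and write $\Phi=\{x\in K:x_J=0\}$. Let $f\in V_d(\mD)$ be nonnegative on $\Phi$, and let $f^h(x_0,x)$ be its homogenization in degree $d$. Consider the compact set
\[
\Omega=\{(x_0,x)\ge0:\ Ax=x_0b,\ x_0+x_1+\cdots+x_n=1\}.
\]
At a point of $\Omega$ with $x_J=0$, either $x/x_0\in\Phi$, or $x_0=0$ and $x$ is a recession direction of $\Phi$. In both cases $f^h\ge0$. By compactness, for each $\delta>0$ there is $M>0$ such that
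\[
f^h+\delta\sum_{j=0}^nx_j^d+M\sum_{j\in J}x_j^d>0\quad\text{on }\Omega .
\]
Setting $x_0=1$ gives an element of $V_d(\mD)$ that is nonnegative on $K$. Restricting it to $\Phi$ shows that $f+\delta(1+\sum_{j=1}^n x_j^d)$ lies in $\Sigma(U|_\Phi)^2$. Now let $\delta\to0$ and apply Lemma~\ref{lem:limit}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\ell=0$, the pair splits and the cone is a half-space. So let $\ell\ge1$.

Suppose that $(K,\mD)$ splits, with $K=I_1\times\cdots\times I_\ell$. On $K$, every $f\in V_d(\mD)$ has the form $\sum_kp_k(t_k)$ with $\deg p_k\le d$, and $f_{min}=\sum_k\inf_{I_k}p_k$. By shifting constants among the $p_k$, we see that $f\ge0$ on $K$ if and only if $f$ has such a representation with $p_k\ge0$ on $I_k$ for all $k$. Hence $\PP_d(K,\mD)$ is a shadow. This direction holds for every $d\ge1$.

Conversely, suppose that $\PP_d(K,\mD)$ is a shadow. Every pair with $\ell=1$ splits, so let $\ell\ge2$. Fix a vertex $v$ of $K$. Call two edges at $v$ \emph{adjacent} if they lie in a common two-dimensional face. Edges may be unbounded.

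\smallskip
\emph{Step 1. No subvector $x_{\Dt_i}$ is nonconstant on both of two adjacent edges.}
Let $e_1,e_2$ be the edges at $v$ of a two-dimensional face $\Phi$. Among $x_1,\ldots,x_n$, choose $y_1$ vanishing on $e_2$ but not on $\Phi$, and $y_2$ vanishing on $e_1$ but not on $\Phi$. Then $(y_1,y_2)$ are affine coordinates on the plane of $\Phi$. In these coordinates, $(0,\eta)^2\subseteq\Phi\subseteq\re^2_+$ for some $\eta>0$. Let $W$ be the restriction of $V_d(\mD)$ to this plane. By Lemmas~\ref{lem:lift} and~\ref{lem:face}, $(\Phi,W)$ has uniform squares.

Suppose that $x_{\Dt_i}$ is nonconstant on both $e_1$ and $e_2$. There are two cases.
\begin{enumerate}
\item[(a)] Some $x_j$ with $j\in\Dt_i$ restricts to $\alpha_0+\alpha_1y_1+\alpha_2y_2$ with $\alpha_1\alpha_2\ne0$. Every variable lies in a block, so $W$ contains the powers up to order three of $y_1$, $y_2$ and $\alpha_1y_1+\alpha_2y_2$. Their span contains all quadratics, $y_1^3$, $y_2^3$, and $y_1^2y_2+(\alpha_2/\alpha_1)y_1y_2^2$.
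\item[(b)] Otherwise, one variable of the block is a nonconstant affine function of $y_1$ alone, and another is a nonconstant affine function of $y_2$ alone. Then $W$ contains all cubics.
\end{enumerate}
Both cases contradict Theorem~\ref{thm:corner}.

\smallskip
\emph{Step 2. The edge directions at $v$ are linearly independent.}
Let $\{x\in K:x_j=0\}$ be a facet through $v$. The edges at $v$ outside this facet are exactly those on which $x_j$ is nonconstant, and there is at least one. They correspond to the vertices of the vertex figure at $v$ that lie in the open half-space $x_j>0$.

The vertices of a polytope in an open half-space induce a connected subgraph. Indeed, each of them has an increasing edge path to the face where the defining functional is maximal, and the graph of that face is connected. By Step~1, however, no two of the edges in question are adjacent. So exactly one edge at $v$ lies outside the facet.

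Every edge at $v$ lies outside some facet through $v$, because these facets intersect in $\{v\}$. Hence for each edge at $v$, some $x_j$ is nonconstant on it and constant on all the others. This proves the independence.

\smallskip
By Step~2, the tangent cone at $v$ is simplicial. It has $\ell$ edges, and any two of them are adjacent. Let $t_1,\ldots,t_\ell$ be the coordinates with origin $v$ and these edges as axes. By Step~1, each $x_{\Dt_i}$ depends on at most one $t_k$.
\end{proof}

For dense equations in general position, sparsity of the objective never helps.

\begin{cor}\label{cor:generic}
Let $A\in\re^{r\times n}$ with $1\le r\le n-2$, and suppose that all $r\times r$ minors of $A$ are nonzero. If $K$ contains a positive vector, then $\PP_d(K,\mD)$ is not a shadow for any pattern $\mD$ and any $d\ge3$.
\end{cor}

\begin{proof}
The affine hull of $K$ is $\{Ax=b\}$, so $\ell=n-r<n$. Any two variables can be prescribed freely on it, because $r$ of the remaining columns of $A$ are independent. If the pair split, two of the $n$ variables would be functions of the same $t_k$. This is impossible.
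\end{proof}

\begin{exm}
Consider the separable problem
\[
\left\{\begin{array}{cl}
\min & f_1(x_1)+\cdots+f_n(x_n)\\
\st & x_1+\cdots+x_n=1,\ x\ge0 .
\end{array}\right.
\]
For quadratic $f_i$, the homogenized objective has off-diagonal entries of the form $a_i+a_j$. After the variables are sorted, \cite{BDDK} applies and gives a tight relaxation for every $n$. For cubic $f_i$ and $n\ge3$, Corollary~\ref{cor:generic} shows that no relaxation is tight for all objectives.
\end{exm}

\begin{exm}
Let $K=\{x\in\re^4_+:x_1+x_2=1,\ x_3+x_4=1\}$. With the blocks $\{1,2\},\{3,4\}$, the pair splits. With the blocks $\{1,3\},\{2\},\{4\}$, it does not. In the second case the objectives are all polynomials of degree at most $d$ on a square. Thus the exact semidefinite description of quadratics on a square \cite{AB10} has no analogue for cubics.
\end{exm}

For dense objectives we can include linear inequalities and all degrees. Write $\PP_d(K)$ for the cone of all polynomials of degree at most $d$ that are nonnegative on $K$.

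\begin{thm}\label{thm:dense}
Let $K\subseteq\re^n_+$ be a nonempty polyhedron of dimension $\ell$, and let $d\ge1$. Then $\PP_d(K)$ is a spectrahedral shadow if and only if
\[
\ell\le1,\qquad\text{or}\qquad d=1,\qquad\text{or}\qquad d=2\ \text{ and }\ \ell\le3 .
\]
\end{thm}

\begin{proof}
Whether $\PP_d(K)$ is a shadow depends only on $K$ up to affine isomorphism. By adding slack variables, we may assume that $K$ is as in \eqref{eq:pop}, with a single block. Theorem~\ref{thm:main} settles $d\ge3$, and its proof settles $\ell\le1$. For $d=1$ the cone is polyhedral. So let $d=2$.

For $\ell\le3$ we use the argument of \cite{AB10}. The closed cone over $\{1\}\times K$ is a finite union of simplicial cones of dimension $\ell+1\le4$. So $\PP_2(K)$ is a finite intersection of linear preimages of $\COP_{\ell+1,2}$. By \cite{Dia62}, the latter cone is the sum of the positive semidefinite cone and the cone of nonnegative matrices.

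Let $\ell\ge4$, and suppose that $\PP_2(K)$ is a shadow. Choose faces $\Phi_0\subset\cdots\subset\Phi_4$ with $\dim\Phi_i=i$. Let $y_i$ be one of the variables $x_j$ that vanishes on $\Phi_{i-1}$ but not on $\Phi_i$. Then $y_1,\ldots,y_4$ are coordinates on the affine hull of $\Phi_4$, and $\Phi_4\subseteq\re^4_+$. A small increase of $y_i$ moves a relative interior point of $\Phi_{i-1}$ into the relative interior of $\Phi_i$. Hence $\Phi_4$ eventually contains $\tau$.

Consider the Horn form
\[
H(z)=(z_1+\cdots+z_5)^2-4(z_1z_2+z_2z_3+z_3z_4+z_4z_5+z_5z_1).
\]
It is copositive, and $H(z_1^N,\ldots,z_5^N)$ is not SOS for any $N\ge1$; see \cite[Example~3.4]{BKT}. By Lemmas~\ref{lem:lift} and~\ref{lem:face}, we can apply Lemma~\ref{lem:vertex} on $\Phi_4$ to
\[
f_\tau=H(1,\,y_1/\tau_1,\ldots,y_4/\tau_4).
\]
It follows that $H(1,y_1^N,\ldots,y_4^N)$ is SOS for some $N$. Homogenizing gives a contradiction.
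\end{proof}

\section{Sparse copositive tensors}\label{sec:tensor}

We identify symmetric tensors of order $d$ with forms of degree $d$. Dehomogenization identifies $\COP_{n,d}$ with $\PP_d(\re_+^{n-1})$, so Theorem~\ref{thm:dense} has the following consequence.

\begin{cor}\label{cor:cop}
For $n,d\ge1$, the cone $\COP_{n,d}$ is a spectrahedral shadow if and only if $n\le2$, or $d=1$, or $d=2$ and $n\le4$. The same holds for its dual, the cone of completely positive tensors.
\end{cor}

Let $\COP_d(\mD)=\COP_{n,d}\cap V_d(\mD)$. Let $G$ be the graph on $[n]$ whose edges are the blocks with two elements. We call $\mD$ a \emph{forest} if every block has at most two elements and $G$ has no cycle. Recall that $\mD$ has the running intersection property if, in some ordering, each block after the first meets the union of the earlier blocks inside a single earlier block.

\begin{thm}\label{thm:tensor}
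Let $d\ge3$.
\begin{enumerate}
\item[(i)] If $\mD$ is a forest, then $\COP_d(\mD)$ is a spectrahedral shadow.
\item[(ii)] If some block has at least three elements, then it is not.
\item[(iii)] If $d\ge4$ and $G$ has a cycle of length at least four, or if $d\ge6$ and $G$ has a triangle, then it is not.
\end{enumerate}
Hence, if $\mD$ has the running intersection property or $d\ge6$, then $\COP_d(\mD)$ is a spectrahedral shadow if and only if $\mD$ is a forest.
\end{thm}

For (iii), we use the fact that the logarithms of the ratios $x_{i+1}/x_i$ around a cycle sum to zero. Locally, a cycle therefore behaves like a separable problem with one dense equation. The polynomials that we need come from the Cayley--Bacharach method of Hilbert, in the form given by Blekherman \cite{Ble12}.

\begin{lem}\label{lem:grid}
Let $(\nu,e)$ be $(3,2)$ or $(2,3)$, and let $p(t)=\prod_{k=0}^{e-1}(t-k)$. For positive numbers $w_1,\ldots,w_\nu,\delta$, the polynomial
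\[
F(z)=\sum_{i=1}^\nu w_i\,p(z_i)^2+p\big(z_1+\cdots+z_\nu-\tfrac12\big)^2-\delta
\]
is not SOS. It is positive on $\re^\nu$ if $\delta$ is small enough.
\end{lem}

\begin{proof}
Let $h(z)=p(z_1+\cdots+z_\nu-\frac12)$ and $Z=\{0,\ldots,e-1\}^\nu$. The polynomial $F+\delta$ is coercive. It has no zero, because $h$ has none on $Z$. This proves the second claim.

For $a\in Z$, put $|a|=\sum_ia_i$ and $c_a=(-1)^{|a|}\prod_i\binom{e-1}{a_i}$. The finite difference $g\mapsto\sum_ac_ag(a)$ annihilates all polynomials of degree less than $\nu(e-1)=e+1$. Define
\[
L(g)=(-1)^e\sum_{a\in Z}\frac{c_a}{h(a)}\,g(a).
\]
Then $L(hg)=0$ whenever $\deg g\le e$. For $|a|\le e$, the sign of $h(a)$ is $(-1)^{e-|a|}$. So all weights of $L$ are positive, except the one at $a^*=(e-1,\ldots,e-1)$.

Given $g$ of degree at most $e$, choose $\lambda$ with $(g-\lambda h)(a^*)=0$. Then
\[
L(g^2)=L\big((g-\lambda h)^2\big)\ge0 .
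\]
The inequality is strict for $g=1$, because $h$ is not constant on $Z$. Also $L(p(z_i)^2)=L(h^2)=0$. Thus $L(F)=-\delta L(1)<0$. Since $\deg F=2e$, the polynomial $F$ is not SOS.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tensor}]
(i) We eliminate leaves, as is done for acyclic matrices in \cite{Ikr02}. Let $f\in\COP_d(\mD)$, and let $j$ be a leaf with neighbor $k$. Write $f=g(x_j,x_k)+h$, where $g$ and $h$ are forms and $h$ does not involve $x_j$. The number $c=\inf_{t\ge0}g(t,1)$ is finite, since $f\ge0$ when $x_j=t$, $x_k=1$ and all other variables vanish. By homogeneity and continuity, $g-cx_k^d$ is copositive. Taking the infimum of $f$ over $x_j$ shows that $h+cx_k^d\ge0$ on the orthant where $x_k>0$, and hence on the whole orthant.

By induction, $f$ is a sum of copositive binary forms on the edges and nonnegative multiples of the powers $x_j^d$. So $\COP_d(\mD)$ is a finite sum of shadows.

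(ii) Say $\{1,2,3\}$ lies in a block. If a cubic $g$ is nonnegative on $\re^2_+$, then $x_3^d\,g(x_1/x_3,x_2/x_3)$ belongs to $\COP_d(\mD)$. Suppose that this cone is a shadow. Apply Lemma~\ref{lem:lift}, set $x_3=1$, and set the later variables to zero. Then $(\re^2_+,\re[x_1,x_2]_3)$ has uniform squares, contrary to Theorem~\ref{thm:corner}.

(iii) We magnify a neighborhood of a generic point, following the approach of \cite{Sch18}. Let the cycle be $1,2,\ldots,q$. Take $(\nu,e)=(3,2)$ if $q\ge4$, and $(\nu,e)=(2,3)$ if $q=3$. Then $\nu<q$ and $2e\le d$. Suppose that the cone is a shadow, and let $U$ be given by Lemma~\ref{lem:lift} for $S=\re^n_+$.

For positive $r\in\re^\nu$, define $x(r)$ by
\[
x_1=1,\qquad x_{i+1}=r_ix_i\ \ (i\le\nu),\qquad x_{i+1}=x_i\ \ (\nu<i<q),
\]
and $x_j=0$ for $j>q$. The functions $r\mapsto u(x(r))$ with $u\in U$ are semialgebraic. So they are all analytic near some positive point $\rho$. Let $\xi=x(\rho)$, and put
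\[
\chi(z)=x\big(\rho_1\exp(z_1),\ldots,\rho_\nu\exp(z_\nu)\big).
\]
Let $F$ be the polynomial of Lemma~\ref{lem:grid} with $w_i=\xi_i^d$, and with $\delta$ so small that $F>0$. For $\eps>0$, define the binary forms
\[
h_0=\prod_{k=0}^{e-1}\frac{x_q/\xi_q-\exp(\eps(k+\frac12))\,x_1}{\eps},\qquad
h_i=\prod_{k=0}^{e-1}\frac{x_{i+1}/\rho_i-\exp(\eps k)\,x_i}{\eps}
\]
for $1\le i\le\nu$, and set
\[
f_\eps=x_1^{d-2e}h_0^2+\sum_{i=1}^\nu x_i^{d-2e}h_i^2
+\eps^{-4}\sum_{\nu<i<q}x_i^{d-2}(x_{i+1}-x_i)^2-\delta x_1^d .
\]
This is a form of degree $d$ in $V_d(\mD)$. Direct substitution gives
\begin{equation}\label{eq:zoom}
f_\eps(\chi(\eps z))\to F(z)\quad\text{as }\eps\to0,\text{ for every } z\in\re^\nu .
\end{equation}

We claim that $f_\eps$ is copositive for small $\eps$. Otherwise, along a sequence $\eps\to0$ there are points $x\ge0$ with $f_\eps(x)<0$. They must have $x_1>0$, and we scale them so that $x_1=1$. Each nonnegative term of $f_\eps$ is then less than $\delta$. Successively for $i=1,\ldots,\nu$, we have $x_i\to\xi_i>0$, so $h_i$ is bounded, and hence
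\[
x_{i+1}=\rho_i\exp(\eps z_i)\,x_i\quad\text{with } z_i \text{ bounded}.
\]
For $\nu<i<q$, we get $x_{i+1}=(1+O(\eps^2))x_i$ in the same way. Thus
\[
x_q=\xi_q\exp\big(\eps(z_1+\cdots+z_\nu)+O(\eps^2)\big).
\]
Dropping the terms with the factor $\eps^{-4}$, we find that any limit point $z^*$ of these vectors $z$ satisfies $F(z^*)\le0$. This is impossible, and the claim follows. In particular, $f_\eps\in\Sigma U^2$ for small $\eps$.

The germs at $0$ of the functions $u\circ\chi$, $u\in U$, form a finite dimensional space of analytic germs. Choose a basis $g_1,\ldots,g_k$ adapted to the filtration by order of vanishing, and let $b_i$ be the order of $g_i$. Then the lowest homogeneous parts of the $g_i$ are linearly independent polynomials. They are the pointwise limits of $\eps^{-b_i}g_i(\eps z)$. By \eqref{eq:zoom} and Lemma~\ref{lem:limit}, $F$ is SOS. This contradicts Lemma~\ref{lem:grid}.

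Finally, suppose that $\mD$ has the running intersection property and all blocks have at most two elements. In the given ordering, each new edge has at most one vertex in the earlier blocks. So $\mD$ is a forest. Together with (i)--(iii), this proves the last statement.
\end{proof}

\section{Conclusions}\label{sec:con}

For $d\ge3$, problem \eqref{eq:pop} has an objective-independent semidefinite relaxation that is tight for all objectives exactly when it splits into univariate problems. In every other case, a tightness theorem at a fixed order must restrict the objective, as cop-SOS convexity does in \cite{ZZNT}, or must let the relaxation depend on it. The same obstruction completes the list of semidefinite representable cones $\COP_{n,d}$.

Three related classifications are not obtained here.
\begin{enumerate}
\item Sparse problems of degree two. Many pairs that do not split are representable in this degree.
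\item Sparse problems with extra linear inequalities whose slack variables are not allowed in the objective. For $d\ge3$, Theorem~\ref{thm:dense} still excludes any block onto which the feasible set projects with dimension at least two. The case where all these projections are intervals is not settled.
\item Homogeneous forms whose blocks have at most two elements and whose graph has a cycle, when $d=3$, or when $d\in\{4,5\}$ and every cycle is a triangle.
\end{enumerate}

\end{document}
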